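# How Many Preemptions Does an Energy Harvesting Transmitter Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average age of information (AoI) is considered for an energy harvesting transmitter with a finite battery, a sensing cost and hybrid ARQ. The transmitter may discard at most $k$ undecoded updates in a row. The worst-case ratio between its optimal AoI and the unrestricted optimum is shown to be $2+\Theta(\varrho^{-k})$, where $\varrho=12.34\ldots$ is an explicit constant. Thus three preemptions guarantee a ratio below $2.03$, but no finite number guarantees $2$. The number needed for any fixed ratio between $1$ and $2$ is $\Theta(\min\{\mu,\ln\Delta_{max}\})$, where $\mu$ is the mean number of attempts needed to decode an update and $\Delta_{max}$ is the cap on the AoI. When $\mu$ is unrestricted and $k\sim c\ln\Delta_{max}$, the worst-case ratio converges to $2-c(1-e^{-1/c})$.

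## I. Introduction

A sensor powered by energy harvesting (EH) can run out of energy in the middle of a status update. When energy returns, it can finish the old update or *preempt* it with a fresh one. Under hybrid ARQ (HARQ), preemption wastes the information accumulated at the receiver, and it also costs sensing energy.

Ceran, Gündüz and György [1] model this decision with Markov energy arrivals. They study double-threshold policies, which may preempt without limit, and single-threshold policies, which never preempt. The two perform similarly in most of their experiments, although the gap widens under correlated harvesting. We ask what happens between these extremes. If a protocol allows only $k$ consecutive preemptions, how much freshness can be lost?

Age-optimal updating with EH is studied in [2]–[4], and fixed preemptive and non-preemptive HARQ disciplines are compared in [5]. Without energy constraints, non-preemptive scheduling is within an additive gap of optimal for new-better-than-used service times [6], but can be arbitrarily worse for heavy-tailed ones [7]. A cap on retransmissions is considered in [8], and long-run constraints on sampling and transmission rates in [9]. The closest guarantee is due to Banerjee and Ulukus [10]. For rateless coding, a unit battery and i.i.d. Bernoulli arrivals, they show that a non-preemptive policy is within a factor $3/2$ of optimal. We know of no earlier bound of this kind for the model of [1], or for a general preemption budget.

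We borrow the notion of a price of bounded preemption from Alon, Azar and Berlin [11], who study it for offline scheduling with deadlines. Sample-path couplings for AoI appear in [6]. Randomly shifted geometric sequences are a standard device in online search and bidding [12], [13].

Our contributions are the following:

- The worst-case ratio with $k$ preemptions converges to exactly $2$, and the exponential rate of convergence is determined. Without preemption, the ratio lies between $2.05$ and $2.5$.
- The limiting ratio is found in closed form when $k$ is proportional to the logarithm of the AoI cap.
- The budget needed for any ratio below $2$ is determined up to constant factors.

Section II gives the model. Section III develops the tools, and Section IV states the main results. Numerical values are given in Section V and conclusions in Section VI. The proofs are in the Appendix.

## II. System Model

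We use the model of [1], and write $M=\Delta_{max}\ge2$. In each slot the transmitter idles, samples and transmits a new update, or retransmits. These actions cost $0$, $E^s+E^{tx}$ and $E^{tx}$ energy units, respectively. The last two are called *attempts*.

The harvested energy $E_t$ is an observed finite Markov chain on the nonnegative integers. It can move to $0$ from every state. If the action in slot $t$ costs $e_t$, the battery obeys
$$e_t\le B_t,\qquad B_{t+1}=\min(B_t+E_t-e_t,\;B_{max}). \tag{1}$$

An attempt that follows $r$ failed attempts of the same update fails with probability $g(r)\in(0,1)$. The function $g$ is non-increasing, and constant for $r\ge R_{max}$. ACK/NACK feedback is immediate. The mean number of attempts needed to decode an update is
$$\mu=\sum_{n\ge0}\prod_{r<n}g(r).$$

A failed update remains *pending* until it is decoded, is replaced by a new sample, or *expires* on reaching age $M$. Only a pending update can be retransmitted. Put
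$$f(u)=\min(u,M),\qquad F(u)=\int_0^u f(v)\,dv.$$
The AoI is $\Delta_t=f(t-U(t))$, where $U(t)$ is the latest generation time of an update decoded before slot $t$, or $0$ if there is none. The cost of a causal, possibly randomized, policy is $\limsup_T T^{-1}\sum_{t=1}^T\mathbb E\Delta_t$. Its minimum is $J^*$.

A *preemption* is a sample taken while an update is pending. A policy has *budget $k$* if it preempts at most $k$ times in any run of consecutive slots that all begin with a pending update. Let $J_k$ be the optimal cost with budget $k$. The single-threshold policies of [1] have budget $0$.

**Problem 1.** Determine $C_k=\sup J_k/J^*$, where the supremum is over all systems. Determine also $C_k(\bar\mu,M)$, the supremum over systems with $\mu\le\bar\mu$ and AoI cap $M$.

## III. Bounding Techniques

### A. Shadow Policies

Fix any policy $\pi$. A *shadow* of $\pi$ runs $\pi$ on a virtual copy of the system, fed by the same energy arrivals. The real transmitter may sample only when the virtual one samples. At every other virtual attempt, it retransmits its pending update if it has one. Otherwise it idles.

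The virtual feedback is generated in one of two modes. Suppose that the virtual attempt follows $r$ failures, and the real attempt follows $r'$ failures. We will see that $r'\ge r$.

- In a *coupled* slot, a real NACK gives a virtual NACK. A real ACK gives a virtual ACK with probability $(1-g(r))/(1-g(r'))$.
- In an *uncoupled* slot, or if the real transmitter idles, a virtual ACK is drawn independently with probability $1-g(r)$.

The *auxiliary variables* are the random numbers used to choose the real sampling slots and the modes, together with the real channel noise in uncoupled slots.

Let the $i$th decoded virtual update be sampled in slot $U_i$ and decoded in slot $D_i$, with $U_0=D_0=0$. *Cycle $i$* consists of the slots $D_{i-1}<t\le D_i$. Let $V_i$ be the latest generation time of a real update that is decoded or has expired by the end of slot $D_i$, or $0$ if there is none. Define
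$$X_i=U_i-U_{i-1},\qquad Y_i=D_i-U_i,\qquad L_i=U_i-V_i .$$
We call $L_i$ the *lag*.

**Lemma 1.** *A shadow satisfies (1). The virtual trajectory has the law induced by $\pi$ and is independent of the auxiliary variables. Moreover, $0\le L_i\le L_{i-1}+X_i$, and*
$$\Delta_t\le f(t-U_i+L_i)\qquad\text{for }D_i<t\le D_{i+1}.$$
*If slot $D_i$ is coupled, then no real update is pending at its end, and $V_i$ is the time of the latest real sample.*

Fix a horizon $T$. Let $N$ be the number of $i\ge1$ with $D_i<T$, and redefine $U_{N+1}=D_{N+1}=T$. For a nonnegative sequence $b$, set
$$G=\sum_{i=0}^N\sum_{t=D_i+1}^{D_{i+1}}f(t-U_i),\qquad 
Q(b)=\sum_{i=0}^N\sum_{t=D_i+1}^{D_{i+1}}\big[f(t-U_i+b_i)-f(t-U_i)\big].$$
The virtual cost up to $T$ is $G$, and the real cost is at most $G+Q(L)$. Write $\bar{\mathbb E}$ for expectation given the virtual trajectory. To prove $J_k\le(1+\kappa)J^*$, it suffices to find a shadow with budget $k$ such that $\bar{\mathbb E}Q(L)\le\kappa G$ for all $T$.

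The next lemma identifies lags that cost little more than a factor two. For $\varepsilon>0$, define the *allowances*
$$a_0=0,\qquad a_i=\sqrt{(a_{i-1}-X_i)^2+\varepsilon X_i^2}. \tag{2}$$

**Lemma 2.** *On every trajectory, $G\ge\sum_{i=1}^{N+1}F(X_i)$ and $Q(a)\le(1+\varepsilon)G$. Both inequalities hold for any continuous, concave, non-decreasing $f$ with $f(0)=0$.*

Lemmas 1 and 2 are proved in Appendix A.

We control the lag with *alarms*. All slots are coupled. At the start of cycle $i$, the transmitter knows $a_{i-1}$, and uses fresh randomness to draw a set $S_i\subset[0,\infty)$ of at most $k+1$ points. For each $s\in S_i$, it samples at the first virtual sampling slot $t\ge U_{i-1}+s$ of the cycle, if there is one.

By Lemma 1, the first sample of a cycle is not a preemption, so this shadow has budget $k$. Since $U_i$ is itself a virtual sampling slot,
$$L_i\le X_i-s\qquad\text{for every }s\in S_i\cap[0,X_i]. \tag{3}$$

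### B. Hard Harvesting Processes

Suppose that a burst of energy arrives after a wait $Z$ whose order of magnitude is unknown. The burst suffices to finish an update started earlier, but not to send one from scratch. It is followed by an outage of length $Z$.

An unrestricted transmitter restarts its update at each small arrival during the wait. Its age curve consists of two triangles with total area $Z^2$. A transmitter with few preemptions usually delivers an update sampled near time $0$, so its area is about $2Z^2$.

The following lemma uses two intervals after the first burst, of lengths $ZX$ and $ZW$. Define
$$\omega(c)=c(1-e^{-1/c}),\qquad \ell_S(x)=x-\max\big(\{-1\}\cup(S\cap[0,x])\big).$$
The function $\omega$ increases from $\omega(0)=0$ to $\omega(\infty)=1$.

**Lemma 3.** *Let $X,W$ be bounded positive random variables, and let $\beta_k=\inf\mathbb E[W\ell_S(X)]$, taken over sets $S\subset[0,\infty)$ with $|S|\le k+1$. For each $\nu>0$ there is a constant $c_0$ with the following property. For all $k\ge0$, $H\ge1$ and $M\ge c_0He^H$,*
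$$C_k(c_0H,M)\ \ge\ 1+\frac{2\left[\mathbb EX+\beta_k-\omega\!\left(\frac{k+1}{H}\right)\mathbb E(X+W)\right]}{1+\mathbb EX^2+\mathbb EW^2}-\nu. \tag{4}$$

*Proof.* See Appendix B.

## IV. The Price of Bounded Preemption

### A. Fixed Budgets

Let $\lambda=1.2564\ldots$ be the positive root of $e^\lambda=1+2\lambda$, and let $\varrho=e^{2\lambda}=12.340\ldots$.

**Theorem 1.** *For every $k\ge0$,*
$$2+\tfrac14\varrho^{-(k+1)}\ \le\ C_k\ \le\ 2+\min\Big\{\frac12,\ \frac1{2^{k+1}-1},\ 4\varrho^{-(k-1)}\Big\}.$$
*In addition, $C_0>2.05$.*

*Proof.* See Appendix C.

The smallest budget that guarantees the ratio $2+\varepsilon$ in every system is therefore $\log_\varrho(1/\varepsilon)+O(1)$.

### B. Budgets That Grow with the AoI Cap

**Theorem 2.** *Let $k,M\to\infty$ with $k/\ln M\to c\in[0,\infty]$. Then*
$$C_k(\infty,M)\ \longrightarrow\ 2-\omega(c).$$

*Proof.* See Appendix D.

In particular, the limit is $2$ throughout the range $1\ll k\ll\ln M$.

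### C. Budgets That Grow with the Decoding Time

If updates are easy to decode, the transmitter can occasionally finish one just to renew its budget.

**Theorem 3.** *Let $0<\delta\le1/8$. If $k\ge\lceil2\mu\rceil\big(1+\lceil\frac2\delta\ln\frac1\delta\rceil\big)$, then $J_k\le(1+64\delta)J^*$.*

**Corollary 1.** *Fix $\gamma\in(1,2)$. As $\min\{\bar\mu,\ln M\}\to\infty$, the smallest $k$ with $C_k(\bar\mu,M)\le\gamma$ is $\Theta(\min\{\bar\mu,\ln M\})$. The implied constants depend only on $\gamma$.*

Both statements are proved in Appendix E.

## V. Numerical Values

The table evaluates Theorem 1, with the bounds rounded outwards.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Lower bound on $C_k$ | 2.05 | 2.0016 | 2.00013 | 2.00001 | 2.0000008 |
| Upper bound on $C_k$ | 2.5 | 2.334 | 2.143 | 2.027 | 2.003 |

The limit in Theorem 2 is about $1.75$, $1.37$ and $1.09$ for $c=1/4$, $1$ and $5$.

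The main HARQ experiments of [1] have $\mu\approx1.64$, so Theorem 3 makes the loss vanish as $k$ grows, uniformly over batteries and harvesting processes. The hard systems instead have large $\mu$ and many harvesting states. Their battery stores one attempt, and each update needs an essentially fixed number of attempts. With i.i.d. Bernoulli arrivals, this is the error-free case of [10], where the ratio is below $3/2$ even for $k=0$. The larger loss here is caused by memory in the harvesting process.

## VI. Conclusions

In the worst case, a few preemptions achieve almost everything that any fixed number can achieve, and the remaining loss is a factor of two. Reducing this factor requires a budget comparable to the smaller of the decoding time and the logarithm of the AoI cap. We have not determined the exact value of $C_k$ for any individual $k$, or the corresponding constants for memoryless harvesting.

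## Appendix

### A. Proofs of Lemmas 1 and 2

**Lemma 1.** The real transmitter never spends more than the virtual one in a slot. By monotonicity of (1), its battery level is never lower.

A pending real update was sampled no later than the current virtual update, and has been sent at every virtual attempt since. Hence $r'\ge r$. Given the past and the auxiliary variables, a virtual attempt succeeds with probability $1-g(r)$ in either mode. This proves the claims on the law and on independence.

The sequence $V_i$ is non-decreasing and $V_i\le U_i$, which gives the bounds on $L_i$. For $t>D_i$ we have $\Delta_t\le f(t-V_i)$: either the update sampled at $V_i$ was decoded, or it expired and the right side equals $M$. Finally, a virtual ACK in a coupled slot means that the real transmitter received an ACK or had nothing pending. ∎

**Lemma 2.** Let $I(b)=\sum_{i=0}^N\int_{D_i}^{D_{i+1}}f(\tau-U_i+b_i)\,d\tau$. Since $f$ is non-decreasing with non-increasing increments,
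$$I(0)\le G,\qquad Q(a)\le I(a)-I(0).$$
If $b_0=0$, then regrouping and using $Y_0=Y_{N+1}=0$ gives
$$I(b)=\sum_{i=1}^{N+1}\big[F(X_i+Y_i+b_{i-1})-F(Y_i+b_i)\big]+F(b_{N+1}). \tag{5}$$
Taking $b=0$ proves the first claim, because $F(x+y)-F(y)\ge F(x)$.

For the second claim, let $x,y,a\ge0$ and $a'=\sqrt{(a-x)^2+\varepsilon x^2}$. We show that
$$F(x+y+a)-F(y+a')\le(2+\varepsilon)\big[F(x+y)-F(y)\big]+2F(a)-2F(a'). \tag{6}$$

The function $\Gamma(u)=F(\sqrt u)$ is concave, since $f(v)/v$ is non-increasing, and $\Gamma(0)=0$. Also $(x+a)^2+a'^2=2a^2+(2+\varepsilon)x^2$. Therefore
$$F(x+a)+F(a')\le2\Gamma\big(a^2+(1+\varepsilon/2)x^2\big)\le2F(a)+(2+\varepsilon)F(x).$$
This is (6) at $y=0$.

Since $x+a\le a'+2x$, the $y$-derivative of the left side of (6) is at most
$$f(y+a'+2x)-f(y+a')\le2\big[f(y+x)-f(y)\big].$$
This is at most the derivative of the right side, so (6) holds for all $y$. Substituting (6) into (5) and telescoping gives $I(a)\le(2+\varepsilon)I(0)-F(a_{N+1})$. ∎

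### B. Proof of Lemma 3

Let $\delta=2^{-p}$ be small. Constants in $O(\cdot)$ depend only on the law of $(X,W)$.

*1) Discretization.* Round $X$ and $W$ up to multiples of $\delta$. Their moments change by $O(\delta)$. The value $\beta_k$ decreases by at most $\delta\,\mathbb EW$, as is seen by replacing each $s\in S$ with $(s-\delta)^+$. We may thus assume that both variables are multiples of $\delta$. Let $N_2$ be the number of values of $X$.

Let $\tilde Z$ be independent of $(X,W)$, with density proportional to $z^{-3}$ on $[1,e^H]$. Round it up to $p+1$ significant binary digits to obtain $Z'$. Then $Z'$ is a multiple of $\delta$, takes $N_1\le3H/\delta$ values, and satisfies $\tilde Z\le Z'\le(1+\delta)\tilde Z$. Put
$$d=2N_2+2,\qquad K=N_1d+2,\qquad Z=2K\delta^{-2}Z'.$$
Then $Z$, $ZX$ and $ZW$ are positive multiples of $2K$, and $K\le\delta Z$.

Let $m_S(z)=\max(\{0\}\cup(S\cap[0,z]))$. We claim that, for $|S|\le k+1$,
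$$\mathbb E[Z\,m_S(Z)]\le\theta\,\mathbb EZ^2,\qquad \theta=(1+\delta)^2\,\omega\!\left(\tfrac{k+1}H\right). \tag{7}$$
First consider $\tilde Z$. We may take the points of $S$ to be $1\le s_1\le\dots\le s_{k+1}\le s_{k+2}:=e^H$. The numbers $h_j=\ln(s_{j+1}/s_j)$ have sum at most $H$. By concavity,
$$\frac{\mathbb E[\tilde Z\,m_S(\tilde Z)]}{\mathbb E\tilde Z^2}=\frac1H\sum_{j=1}^{k+1}(1-e^{-h_j})\le\omega\!\left(\tfrac{k+1}H\right).$$
This bound is invariant under scaling, and $z\,m_S(z)$ is non-decreasing. Hence (7) follows from $\tilde Z\le Z'\le(1+\delta)\tilde Z$.

*2) The system.* Until Step 5 we ignore the positivity conditions on $g$ and on the harvesting chain. Let $g(r)=1$ for $r<K-1$ and $g(K-1)=0$, so every update needs exactly $K$ attempts.

Time is divided into i.i.d. episodes, each with its own $(Z,X,W)$. Number the slots of an episode from $0$, and put
$$t_1=Z,\qquad t_2=Z(1+X),\qquad t_3=Z(1+X+W).$$
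The following slots carry a *token*:

- the $d$ slots before $z$, for every possible value $z\le Z$ of $Z$;
- the $K-d$ slots starting at $t_1$;
- the two slots before $Z(1+x)$, for every possible value $x\le X$ of $X$;
- the $K-2$ slots starting at $t_2$;
- the $K$ slots starting at $t_3$, which end the episode.

These groups are disjoint. An episode contains exactly three runs of $K$ consecutive tokens, and ends with the third. For a suitable $c_0$, we have $K+1\le c_0H$, and every episode is shorter than $c_0He^H\le M$.

The token pattern seen so far in the current episode is a finite Markov chain. Number its states $1,\dots,n_0$, and set
$$E^s=1,\qquad E^{tx}=(n_0+1)M,\qquad B_{max}=E^{tx}+1.$$
Let $E_t$ be the state number, plus $E^{tx}$ if slot $t$ carries a token. Then $E_t$ is Markov and reveals only the pattern so far.

A token fills the battery. After an attempt, the level stays at most $1+n_0M<E^{tx}$ until a token is harvested. Hence the number of attempts in slots $[t,t']$ is at most one more than the number of tokens in $[t,t')$. For the intervals $[0,t_1]$, $[t_1,t_2]$ and $[t_2,t_3]$, these bounds are
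$$1+N_1d,\qquad 1+(K-d)+2N_2,\qquad 1+(K-2).$$
Each equals $K-1$. Thus **no update is both sampled and decoded within one of these three intervals.**

*3) An unrestricted policy.* Sample in the slot after the first token of each run, and retransmit in the slot after every other token. For each $j$, this policy samples and delivers an update within $K$ slots of $t_j$. Its expected cost per episode is at most
$$\mathbb EZ^2\left[\tfrac12(1+\mathbb EX^2+\mathbb EW^2)+O(\delta)\right]. \tag{8}$$

*4) Policies with budget $k$.* Condition on the history before an episode and on the random seed of the policy. An update sampled in $[0,t_1)$ can neither be decoded nor expire in that interval. Every later sample in the interval is therefore a preemption in the same run, and there are at most $k+1$ samples in all. The same holds for $[t_1,t_2)$. Let $v_j$ be the last sampling time in $[0,t_j)$, or $0$ if there is none.

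Before $t_1$, the observations coincide with those for the largest value of $Z$. The samples thus follow a fixed schedule $S$ with $|S|\le k+1$. So $v_1$ depends only on $Z$, and $v_1\le m_S(Z)$.

Likewise, given $Z$, the samples in $[t_1,t_2)$ follow a schedule $\{Z(1+s):s\in S'\}$, where $|S'|\le k+1$ and $S'$ does not depend on $(X,W)$. Whether or not a sample is taken in this interval,
$$t_2-v_2\ge Z\,\ell_{S'}(X)-v_1 .$$

By Step 2, the AoI is at least $t$ on $(0,t_1]$, at least $t-v_1$ on $(t_1,t_2]$, and at least $t-v_2$ on $(t_2,t_3]$. The cost of the episode is therefore at least
$$\tfrac12Z^2(1+X^2+W^2)+ZX(Z-v_1)+ZW(t_2-v_2).$$
By (7) and independence, its conditional expectation is at least
$$\mathbb EZ^2\left[\tfrac12(1+\mathbb EX^2+\mathbb EW^2)+\mathbb EX+\beta_k-\theta\,\mathbb E(X+W)\right]. \tag{9}$$

Let $j_0$ and $j_1$ be (8) and (9) divided by the mean episode length. Episodes have bounded length, so Wald's identity gives a constant $c_1$ with the following property. From any initial state, the expected cost over $T$ slots is at most $j_0T+c_1$ for the policy of Step 3, and at least $j_1T-c_1$ for every policy with budget $k$. For small $\delta$, the ratio $j_1/j_0$ exceeds the right side of (4) by at least $\nu/2$, uniformly in $k$ and $H$.

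*5) Positivity.* Replace the values $1$ and $0$ of $g$ by $1-\zeta$ and $\zeta$, where $\zeta\le1/2$. Then $\mu\le K+1$. In each slot, with probability $\zeta$, send the harvesting chain to a new state $0$, from which it otherwise starts a new episode.

Over $T$ slots, the systems with and without this perturbation can be coupled to agree with probability at least $1-2\zeta T$. Their expected costs differ by at most $2\zeta T^2M$. Apply the two estimates of Step 4 to successive windows of $T$ slots. This gives $J^*\le j_0+\eta$ and $J_k\ge j_1-\eta$, where $\eta=c_1/T+2\zeta TM$. Taking $T$ large and then $\zeta$ small proves (4). ∎

### C. Proof of Theorem 1

**Upper bounds.** For each of the three values of $\varepsilon$, we choose alarms such that $\bar{\mathbb E}L_i\le a_i$ for all $i$. Jensen's inequality and Lemma 2 then give $\bar{\mathbb E}Q(L)\le Q(a)\le(1+\varepsilon)G$, so $C_k\le2+\varepsilon$.

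We use induction on $i$. The first cycle needs no alarm, since $L_1\le X_1\le a_1$. For $i>1$, rescale so that $a_{i-1}=1$, and write $x=X_i$. The target is the convex function
$$\varphi(x)=\sqrt{(1-x)^2+\varepsilon x^2}.$$
Its tangent at $x=2/(1+\varepsilon)$ gives
$$\varphi(x)\ge x-\frac{1-\varepsilon}{1+\varepsilon}. \tag{10}$$

*1) $\varepsilon=1/(2^{k+1}-1)$.* Use the alarms $1-2^{-j}$ for $0\le j\le k$. Before the last alarm, (3) gives $L_i\le1-x\le\varphi(x)$. From the last alarm on, (10) applies, because $(1-\varepsilon)/(1+\varepsilon)=1-2^{-k}$.

*2) $\varepsilon=4\varrho^{-(k-1)}$.* By the preceding case we may assume $k\ge2$. Put $\eta=e^{-\lambda(k-1)}<1/2$, so that $\varepsilon=4\eta^2$. With $\xi$ uniform on $[0,1)$, use the alarms
$$0,\qquad 1,\qquad 1-e^{-\lambda(j-\xi)}\quad(1\le j\le k-1).$$
If $x\ge1$, then $L_i\le x-1\le\varphi(x)$. Otherwise let $y=1-x$, and note that $\mathbb Ee^{\lambda\xi}=(e^\lambda-1)/\lambda=2$.

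Suppose that $y\ge\eta$. The smallest point of $\{e^{-\lambda(j-\xi)}:j\in\mathbb Z\}$ that is at least $y$ is distributed as $ye^{\lambda\xi}$. Its index is at most $k-1$. If the index is nonpositive, the alarm at $0$ serves at least as well. Hence $\bar{\mathbb E}L_i\le2y-y\le\varphi(x)$.

Suppose that $y<\eta$. The alarm with $j=k-1$ gives $\bar{\mathbb E}L_i\le2\eta-y$, and
$$(2\eta-y)^2=y^2+4\eta^2(1-y/\eta)\le y^2+4\eta^2(1-y)^2=\varphi(x)^2 .$$

*3) $\varepsilon=1/2$.* Draw one alarm with density $(1-\varphi'(s))/(1+s)\ge0$ on $[0,4/3]$, and no alarm with the remaining probability. We first check that the total mass is below one. Since $\varphi'$ is odd about $2/3$, the mass is
$$\ln\frac73+\int_0^{2/3}\psi(u)\,\frac{2u}{25/9-u^2}\,du,\qquad \psi(u)=\frac{3u/2}{\sqrt{3u^2/2+1/3}}.$$
The weight $2u/(25/9-u^2)$ has integral $\ln(25/21)<0.1744$. The mean of $u$ under this weight is $(\frac53\ln\frac73-\frac43)/\ln\frac{25}{21}<0.46$. The function $\psi$ is concave and increasing, and $\psi(0.46)<0.86$. So the mass is below $0.8473+0.86\cdot0.1744<1$.

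An alarm at $s\le x$ gives $L_i\le x-s$. Otherwise $L_i\le L_{i-1}+x$. Given the virtual trajectory, $L_{i-1}$ is independent of this alarm and has mean at most $1$. With $x'=\min(x,4/3)$, we obtain
$$\bar{\mathbb E}L_i\le1+x-\int_0^{x'}(1-\varphi'(s))\,ds=\varphi(x')+x-x'\le\varphi(x),$$
where the last step uses (10) if $x>4/3$.

**Lower bounds.** Letting $H\to\infty$ and $\nu\to0$ in Lemma 3 gives
$$C_k\ge1+\frac{2(\mathbb EX+\beta_k)}{1+\mathbb EX^2+\mathbb EW^2}. \tag{11}$$

Put $\sigma=e^\lambda-2$ and $\tau=(k+1)\lambda+\sigma/4+1/2$. Let $W$ have density $Aw^{-3}$ on $[e^{-\tau},1]$, so that $A\ge2e^{-2\tau}$. Let $X=1-W$. Then $1+X^2+W^2=2(X+W^2)$, and (11) becomes
$$C_k\ge2+\frac{\beta_k-\mathbb EW^2}{\mathbb EX+\mathbb EW^2}.$$
The denominator is at most $1$.

To bound $\beta_k$, we may take $S=\{1-y_1,\dots,1-y_{k+1}\}$, where
$$1=y_0\ge y_1\ge\dots\ge y_{k+1}\ge y_{k+2}=e^{-\tau}.$$
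Then $\ell_S(X)=2-W$ for $W>y_1$, and $\ell_S(X)=y_j-W$ for $y_{j+1}<W\le y_j$ with $j\ge1$. Writing $h_j=\ln(y_j/y_{j+1})$ and integrating,
$$\mathbb E[W\ell_S(X)]-\mathbb EW^2=A\Big[2(e^{h_0}-1-h_0)+\sum_{j=1}^{k+1}(e^{h_j}-1-2h_j)\Big].$$
The first term in the brackets is at least $h_0^2\ge\sigma h_0-\sigma^2/4$. The tangent at $\lambda$ gives $e^h-1-2h\ge\sigma(h-\lambda)$. Since $\sum_{j=0}^{k+1}h_j=\tau$, the bracket is at least $\sigma/2$. Therefore
$$\beta_k-\mathbb EW^2\ge\sigma e^{-2\tau}=\sigma e^{-1-\sigma/2}\varrho^{-(k+1)},$$
and $\sigma e^{-1-\sigma/2}=0.261\ldots>1/4$.

For $k=0$, let $(X,W)$ equal $(\frac12,\frac12)$ with probability $\frac14$, and $(\frac54,\frac13)$ otherwise. The best sets are $\{\frac12\}$ and $\{\frac54\}$, and both give $\beta_0=3/16$. Then (11) yields $C_0\ge937/457>2.05$. ∎

### D. Proof of Theorem 2

**Lower bound.** Apply Lemma 3 with $X=1$, a constant $W=w$, and $H=\ln M-2\ln\ln M$. For large $M$ we have $M\ge c_0He^H$, and $(k+1)/H\to c$. Since $\beta_k\ge0$,
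$$\liminf C_k(\infty,M)\ge1+\frac{2[1-(1+w)\omega(c)]}{2+w^2}-\nu .$$
Let $w,\nu\to0$.

**Upper bound.** The case $c=0$ follows from Theorem 1. Otherwise fix $h>1/c$ and $\delta\in(0,1/2)$. Put $\alpha=1-\omega(1/h)$ and $\kappa=\alpha/(1-\delta)$. Use the allowances (2) with $\varepsilon=\delta$. With $a=a_{i-1}$ and $\xi$ uniform on $[0,1)$, take three families of alarms:

1. $e^{h(j-\xi)}$ for $0\le j\le\lceil h^{-1}\ln(M/\delta)\rceil$;
2. the multiples of $\alpha\sqrt\delta\,a/2$ in $[0,a/\delta]$, if $a>0$;
3. the multiples of $\alpha\delta M$ in $[0,M/\delta]$.

Their number is $h^{-1}\ln M+O_{h,\delta}(1)$, which is eventually at most $k+1$.

Suppose that $x=X_i\le M/\delta$. Since $x\ge1$, the first family gives
$$\bar{\mathbb E}L_i\le x(1-\mathbb Ee^{-h\xi})=\alpha x.$$
If $x\le a/2$ or $x\ge a/\delta$, then $a_i\ge|a-x|\ge(1-\delta)x$, so $\bar{\mathbb E}L_i\le\kappa a_i$. For the remaining $x$, the second family gives $L_i\le\alpha\sqrt\delta\,x\le\alpha a_i$. The third family gives $L_i\le\alpha\delta M$. Altogether,
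$$\bar{\mathbb E}L_i\le\kappa\min(a_i,\delta M).$$

Let $\hat f(u)=\min(u,(1+\delta)M)\le(1+\delta)f(u)$. For such $i$ and every $u\ge0$,
$$\bar{\mathbb E}\big[f(u+L_i)-f(u)\big]\le\mathbf 1[u<M]\,\kappa\min(a_i,\delta M)\le\kappa\big[\hat f(u+a_i)-\hat f(u)\big].$$
By Lemma 2 applied to $\hat f$, these indices contribute at most $\kappa(1+\delta)^2G$ to $\bar{\mathbb E}Q(L)$.

An index with $X_i>M/\delta$ contributes at most $\sum_{u\ge1}(M-u)^+\le M^2/2\le\delta F(X_i)$. By Lemma 2, all such indices together contribute at most $\delta G$. Hence
$$\limsup C_k(\infty,M)\le1+\kappa(1+\delta)^2+\delta .$$
Let $\delta\to0$ and then $h\downarrow1/c$. ∎

### E. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Put $b=\lceil2\mu\rceil$ and $m=\lceil\frac2\delta\ln\frac1\delta\rceil$. Divide the virtual attempts of each cycle, in order, into blocks of $b$ attempts. The last block of a cycle may be shorter. At its start, each block is independently declared *special* with probability $\delta$, and *ordinary* otherwise.

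In a special block, the slots are uncoupled and the shadow never samples. In an ordinary block, the slots are coupled, and the shadow copies every virtual sample that its budget permits.

Represent the real channel in a special block by independent uniform variables $\zeta_1,\dots,\zeta_b$. A real attempt in position $j$ succeeds if and only if $\zeta_j>g(r')$. Call a block *lucky* if it is special and $\zeta_j>g(j-1)$ for some $j\le b$. By Markov's inequality, $\prod_{r<b}g(r)\le\mu/b\le1/2$, so a block is lucky with probability at least $\delta/2$. An update still pending at position $j$ has $r'\ge j-1$. Hence nothing is pending after a lucky block of full length.

Condition on the virtual trajectory. This fixes the blocks, and by Lemma 1 their auxiliary variables remain independent with the same laws. Call cycle $i$ *good* if both of the following hold:

- The blocks containing $U_i$, $D_i$ and, for $i>1$, $D_{i-1}$ are ordinary.
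- Either fewer than $m$ blocks of the cycle precede the block containing $U_i$, or one of the $m$ blocks just before it is lucky.

In a good cycle, nothing was pending at some point within the last $(m+1)b\le k$ attempts up to $U_i$. The shadow therefore samples at $U_i$, and $L_i=0$ by Lemma 1.

A cycle is bad with probability at most $3\delta+(1-\delta/2)^m\le4\delta=:q$. This event depends only on the blocks of that cycle and the preceding one. So $l$ given consecutive cycles are all bad with probability at most $q^{\lceil l/2\rceil}$. Using $L_i\le L_{i-1}+X_i$ and subadditivity of $f$,
$$\bar{\mathbb E}f(L_i)\le\sum_{l=1}^iq^{\lceil l/2\rceil}f(X_{i-l+1}).$$

Next, $f(u+L_i)-f(u)\le f(L_i)\mathbf 1[u<M]$. Also $Y_{i+1}\le X_{i+2}$, where we set $X_{N+2}=0$. Thus the $i$th term of $Q(L)$ is at most $f(L_i)[f(X_{i+1})+f(X_{i+2})]$. The Cauchy–Schwarz inequality, the bound $f^2\le2F$ and Lemma 2 give
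$$\bar{\mathbb E}Q(L)\le\frac{4q}{1-q}\sum_{i=1}^{N+1}f(X_i)^2\le\frac{8q}{1-q}\,G\le64\delta\,G.\qquad∎$$

**Corollary 1.** Theorem 3 shows that a budget $O(\bar\mu)$ suffices. Theorem 2 shows that a budget $O(\ln M)$ suffices.

For the converse, use Lemma 3 with $X=1$ and $W=w$. Since $\gamma<2$, we can fix $w,\nu,c>0$ such that the right side of (4) exceeds $\gamma$ whenever $k+1\le cH$. Take $H=\min\{\bar\mu/c_0,\frac12\ln M\}$. When $\min\{\bar\mu,\ln M\}$ is large, we have $H\ge1$ and $M\ge c_0He^H$. Hence $C_k(\bar\mu,M)>\gamma$ for all $k\le cH-1$. ∎

## References

[1] E. T. Ceran, D. Gündüz and A. György, "Learning to minimize age of information over an unreliable channel with energy harvesting," arXiv preprint, June 2021.

[2] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[3] B. T. Bacinoglu, Y. Sun, E. Uysal and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679.

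[4] A. Arafa, J. Yang, S. Ulukus and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271.

[5] E. Najm, R. D. Yates and E. Soljanin, "Status updates through M/G/1/1 queues with HARQ," arXiv:1704.03937.

[6] A. M. Bedewy, Y. Sun and N. B. Shroff, "Minimizing the age of information through queues," arXiv:1709.04956.

[7] A. Li, Y. İnce and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378.

[8] J. Gong, X. Chen and X. Ma, "Energy-age tradeoff in status update communication systems with retransmission," arXiv:1808.01720.

[9] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback," arXiv:2611.21547.

[10] S. Banerjee and S. Ulukus, "Information freshness with energy harvesting and rateless coding," arXiv:2612.49052.

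[11] N. Alon, Y. Azar and M. Berlin, "The price of bounded preemption," *ACM Trans. Parallel Comput.*, 2021, doi:10.1145/3434377.

[12] M.-Y. Kao, J. H. Reif and S. R. Tate, "Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem," *Inf. Comput.*, vol. 131, 1996.

[13] M. Chrobak, C. Kenyon, J. Noga and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.
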